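# Check the Activation Before Trying Depth: The Price of Mean-field Inference Has a Phase Transition at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Farquhar, Smith and Gal proposed that the posterior of a Bayesian neural network becomes closer to mean-field as the network gets deeper. We study this proposal for wide networks fitted to polynomially many examples labelled by a network drawn from the prior. Our measure is the smallest KL divergence per weight from any factorized distribution to the true posterior. For Leaky ReLU networks with $L$ layers it grows as $\Theta(L^2)$. Among activations with one kink and non-zero slopes, it stays bounded exactly when gradients explode with depth. For the centred absolute value it is $O(1/L)$, and with uncorrelated inputs it vanishes at every depth. For Gaussian fits to the posterior, we classify all non-affine Lipschitz activations.

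## 1. Introduction

Mean-field variational inference (VI) treats the weights of a network as independent. Farquhar et al. (2020) argued that this restriction fades with depth. They suggested that a deep posterior has a nearly factorized mode, and they observed that diagonal and full-covariance Gaussian fits move closer together in deeper Leaky ReLU networks. Their theorems describe what mean-field networks can express. They leave open how large the variational gap is.

We determine how that gap scales with depth in a data-rich regime. The answer, stated in §2, depends on the activation and changes at the order-to-chaos transition of signal propagation.

In §3 we bound the gap for linear networks with noise injected at each layer. In §4 we transfer the bounds to Gaussian fits for non-linear networks. In §5 we remove the Gaussian approximation and the restriction to one mode. This last step needs two global arguments: a count of the posterior's modes, and an entropy inequality valid for every factorized distribution. Full proofs are in Appendix A.

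The results have three consequences. First, depth can make mean-field inference arbitrarily worse per weight, for the very activation on which the proposal was tested. Second, there are deep non-linear networks whose mean-field evidence lower bound (ELBO) is tight up to $o(1)$ nats per weight. Third, in the class we study, a bounded gap is incompatible with stable gradients.

## 2. What Does the Mean-field Assumption Cost?

### 2.1. Model and Data

Let $\theta=(W_1,\dots,W_L)$ consist of $L\ge2$ matrices of size $K\times K$, so there are $P=LK^2$ weights. The network is
$$h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=\phi(z^l),\qquad f_\theta(x)=z^L .$$
Under the prior $p$, the weights are independent $N(0,1/K)$. The activation is Lipschitz, not affine, and scaled so that $E\phi(g)^2=1$, where $g\sim N(0,1)$. Each layer multiplies squared gradients by
$$\chi=E\phi'(g)^2 .$$
The network is *ordered* if $\chi<1$, *critical* if $\chi=1$, and *chaotic* if $\chi>1$.

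The inputs $x_1,\dots,x_n$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal, eigenvalues in a fixed compact subset of $(0,\infty)$, and a limiting spectral distribution. We measure its correlations by
$$\kappa_{\rm in}=-\lim\tfrac1{2K}\log\det\Sigma\ \ge 0 .$$
The labels are $y_a=f_{\theta^*}(x_a)$ with $\theta^*\sim p$, and the likelihood is $N(f_\theta(x),I)$. Thus
$$p(\theta\mid D)=\frac{p(\theta)e^{-\mathcal E(\theta)}}{Z},\qquad \mathcal E(\theta)=\tfrac12\sum_a|f_\theta(x_a)-y_a|^2 .$$

All limits take $K\to\infty$ with $L$ fixed and hold in probability. "W.h.p." means with probability tending to one.

### 2.2. The Price as a Function of Depth

The *price of mean-field* is
$$\Gamma=\frac1P\inf_{q}\mathrm{KL}\big(q\,\|\,p(\cdot\mid D)\big),$$
where $q$ ranges over all product distributions, Gaussian or not. So $P\Gamma$ is the log evidence minus the best mean-field ELBO.

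Call $\phi$ *kinked* if $\phi(z)=c_0+c_1z+c_2|z|$ with $c_2\ne0$ and $|c_1|\ne|c_2|$. Every scaled Leaky ReLU with slope $\alpha\in(0,1)$ is kinked and critical.

**Theorem 1.** *Let $\phi$ be kinked. For each $L$ there is $C_0$ such that, if $K^{C_0}\le n\le K^{O(1)}$, the following hold w.h.p.*

| Activation | Price per weight |
|---|---|
| $\phi(z)\propto\lvert z\rvert-\sqrt{2/\pi}$ | $\Gamma\le\kappa_{\rm in}/L+o(1)$ |
| chaotic | $\Gamma\le C$ |
| critical, including Leaky ReLU | $cL^2-CL\le\Gamma\le CL^2$ |
| ordered | $c\chi^{-L}/L-CL\le\Gamma\le C\chi^{-L}/L$ |

*The constants $c,C>0$ depend only on $\phi$ and the spectral bounds on $\Sigma$.*

## 3. Origin of the Price in Noisy Linear Networks

For a Gaussian with precision $H$, the closest product distribution is Gaussian with precision $\operatorname{diag}H$. Its KL divergence is
$$\tfrac12\Big(\sum_i\log H_{ii}-\log\det H\Big).\tag{1}$$
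The relevant $H$ will be proportional to a second moment of gradients. We first study it in a linear model.

### 3.1. A One-unit Illustration

Take two layers of width one, with forward signals $u^0,u^1$ and backward signals $\delta^1,\delta^2$. The gradients of the two weights are $\delta^1u^0$ and $\delta^2u^1$. Suppose the signals are centred and the two directions are independent. Let $\lambda$ be the squared correlation of the forward signals, and $\lambda'$ that of the backward signals. Then (1) equals $-\frac12\log(1-\lambda\lambda')$.

A nearly linear unit is therefore expensive, because a change before it can be undone after it.

### 3.2. Bounds at Every Depth

Fix matrices $W_l$, diagonal matrices $D_l$, and positive diagonal matrices $S_l,T_l$. For $1\le l<L$, let
$$u^l=D_lW_lu^{l-1}+S_l\xi^l,\qquad \delta^l=D_lW_{l+1}^\top\delta^{l+1}+T_l\eta^l.\tag{2}$$
Here $u^0\sim N(0,\Sigma)$, the vectors $\delta^L,\xi^l,\eta^l$ are standard Gaussian, and all are independent. Put $A_l=\operatorname{Cov}(u^l)$ and $B_l=\operatorname{Cov}(\delta^l)$. Let $G$ be the second moment matrix of the gradient $(\delta^l\otimes u^{l-1})_{l\le L}$.

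**Lemma 1.** *With $S_0^2=\Sigma$ and $T_L=I$, we have $G\succeq\bigoplus_lT_l^2\otimes S_{l-1}^2$ and*
$$\det G\le(\det\Sigma)^K\prod_{l<L}\prod_{i,j}\Big[(B_l)_{ii}(A_l)_{jj}-(B_l-T_l^2)_{ii}(A_l-S_l^2)_{jj}\Big].$$

*Proof sketch.* The first bound keeps only the newest noise in each gradient. For the second, we bound the determinant of each pair of adjacent layers and chain the pairs. The unknown determinants of $A_l$ and $B_l$ cancel. See Appendix A.1.

## 4. Passing to Non-linear Activations

A preactivation in layer $l$ splits into an offset shared by all inputs, of variance $\omega_l$, and a fluctuation of variance $s_l^2=1-\omega_l$. Start from $\omega_1=0$. For a unit with offset $b$, define
$$m_l(b)=E\phi(b+s_lg),\qquad v_l(b)=\operatorname{Var}\phi(b+s_lg),$$
$$a_l(b)=E\phi'(b+s_lg),\qquad w_l(b)=E\phi'(b+s_lg)^2 .$$
Expectations of these functions are taken over independent $b,b'\sim N(0,\omega_l)$. Set $\omega_{l+1}=Em_l^2$, so that $s_{l+1}^2=Ev_l$. The unit's linear fractions are
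$$\lambda_l=s_l^2a_l^2/v_l,\qquad \lambda'_l=a_l^2/w_l .$$

Let $J_a$ be the Jacobian of $f_\theta(x_a)$ in $\theta$ at $\theta^*$, and let $F=\frac1n\sum_aJ_a^\top J_a$. The Laplace fit at $\theta^*$ has precision $n(F+tI)$ with $t=K/n$.

**Theorem 2.** *Let $\phi$ be any activation as in §2.1. Suppose $n\ge K^{1+\epsilon}$ for some $\epsilon>0$, and $K^{-O(1)}\le t\to0$. Then*
$$K^{-2}\sum_i\log(F_{ii}+t)\to\Delta_0,\qquad K^{-2}\log\det(F+tI)\to\Delta,$$
*where the limits do not depend on $n$ or $t$. The limiting price per weight $\kappa_L=(\Delta_0-\Delta)/2L$ satisfies*
$$-\sum_{l<L}E\log\big(1-\lambda_l(b)\lambda_l'(b')\big)\ \le\ 2L\kappa_L-2\kappa_{\rm in}-\sum_{l<L}E\log\Big(1+\frac{m_l^2}{v_l}\Big)\ \le\ -\sum_{l<L}E\log\big[(1-\lambda_l)(1-\lambda'_l)\big].\tag{3}$$

*Proof sketch.* We replace each unit by its linear part plus noise, which gives a model of the form (2). The error of this replacement depends only on overlaps between two independent passes through the network. Lemma 1 then gives (3). See Appendices A.2 and A.3.

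**Corollary 1.**

1. *If $E\phi(g)=E\phi'(g)=0$, then $\kappa_L=\kappa_{\rm in}/L$. Otherwise $\inf_L\kappa_L>0$.*
2. *If $\chi>1$, then $\kappa_L$ is bounded. Otherwise $\kappa_L\to\infty$.*
3. *For kinked activations and for ReLU, $\kappa_L=\Theta(L^2)$ if $\chi=1$, and $\kappa_L=\Theta(\chi^{-L}/L)$ if $\chi<1$.*

The proof is in Appendix A.4. In (3), the cost of correlated inputs is paid once and is diluted by depth. Every hidden layer adds a cost of its own.

## 5. Passing to the True Posterior

A Gaussian fit at one mode could mislead in two ways. Other modes could hold most of the evidence, or VI could find a distant mode that factorizes much better. The next theorem controls both possibilities.

Let $r=n^{-0.45}$ and $\mathcal B=\{\theta:|\theta-\theta^*|_\infty\le r\}$. Define $\Gamma_{\rm loc}$ like $\Gamma$, but with $q$ supported in $\mathcal B$. The target is still the whole posterior.

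**Theorem 3.** *Under the assumptions of Theorem 1, w.h.p.*
$$\Gamma_{\rm loc}=\kappa_L+o(1),\qquad \kappa_L-CL\le\Gamma\le\kappa_L+o(1),$$
*where $C$ does not depend on $L$.*

*Proof sketch.* On $\mathcal B$ the log posterior is nearly quadratic (Appendix A.5). A typical network can be recovered from its kinks and $o(P)$ bits of side information, so other modes add only $o(P)$ to $\log Z$ (Appendix A.6). Any network that fits the data must have roughly the teacher's Jacobian determinant. The entropy power inequality then bounds the entropy of every competitive factorized distribution, wherever it lies (Appendix A.7).

Theorem 1 follows from Theorem 3 and Corollary 1.

## 6. Prior Work

Farquhar et al. (2020) and Foong et al. (2020) prove expressiveness results for deep mean-field networks. These do not determine the optimal ELBO. Coker et al. (2022) show that wide mean-field networks with odd activations revert to the prior when data are scarce. Our regime is the opposite one. Ober & Aitchison (2021) observed that ELBOs factorized across layers deteriorate with depth in linear networks. Wang & Blei (2019) justify diagonal Gaussian limits of VI in regular models of fixed dimension, and Mukherjee & Sen (2022) give conditions for mean-field to be tight in high-dimensional linear regression. We know of no earlier determination of the gap's depth dependence in non-linear networks.

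Several of our tools are borrowed. Linear-plus-noise descriptions of gradient matrices with one hidden layer appear in Pennington & Worah (2018) and Benigni & Paquette (2025). Treating forward and backward signals as independent is the approximation of Martens & Grosse (2015). Amari et al. (2019) show that Fisher entries between different units are individually small, and note that such entries can matter collectively. Karakida et al. (2019) compute Fisher moments from pairs of inputs. The recursion for $\omega_l$ and its phases are due to Poole et al. (2016) and Schoenholz et al. (2017), and its critical rate to Hayou et al. (2019). Reading weights from kinks is an idea of Rolnick & Kording (2020) and Carlini et al. (2020), which we use to bound the evidence.

## 7. Consequences and Discussion

In this model, depth helps by spreading the cost of input correlations over more weights. Whether that benefit survives depends on the hidden units. In ordered and critical kinked networks, most deep units rarely cross their kink. Adjacent layers can then compensate for each other almost exactly, and a product distribution cannot use this freedom. Removing the constant and linear parts of the activation removes the obstruction, but makes the network chaotic.

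The results have limits.

- They concern the variational gap in weight space. They do not bound predictive error.
- They assume equal widths, Gaussian inputs and noise-free labels. Theorems 1 and 3 need a large polynomial sample size.
- Width grows before depth. The quadratic law can only appear once $\log n$ is at least of order $L^2$, so it does not contradict the small experiments of Farquhar et al.
- For chaotic kinked activations other than the centred absolute value, we prove a positive lower bound on $\Gamma_{\rm loc}$ but not on $\Gamma$.
- For plain ReLU and smooth activations, our results cover the Gaussian fit only.

## A. Proofs

Constants may depend on $L$, except in A.4 and A.7. Exponents written $K^C$ do not depend on $C_0$, which is chosen last.

### A.1. Proof of Lemma 1

The quadratic form of $G$ is $E\big(\sum_l\delta^{l\top}U_lu^{l-1}\big)^2$. Put $\xi^0=\Sigma^{-1/2}u^0$ and $\eta^L=\delta^L$, and expand the sum in the orthonormal variables $\eta^m_i\xi^k_j$. The coefficient matrix for $(m,k)=(l,l-1)$ is $T_lU_lS_{l-1}$. Dropping all other terms gives the first claim.

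Let $G_{[l,l+1]}$ be the principal submatrix for layers $l$ and $l+1$. Its quadratic form is
$$\|U\|_F^2+\|V\|_F^2+\|YU+VX\|_F^2,$$
where
$$U=T_lU_lA_{l-1}^{1/2},\quad V=B_{l+1}^{1/2}U_{l+1}S_l,\quad X=S_l^{-1}D_lW_lA_{l-1}^{1/2},\quad Y=B_{l+1}^{1/2}W_{l+1}D_lT_l^{-1}.$$
Apply $\det(I+M^\top M)=\det(I+MM^\top)$ to $M(U,V)=YU+VX$. Since $X$ and $Y$ are square, we may also exchange $X^\top X$ with $XX^\top$, and likewise for $Y$. This gives
$$\det G_{[l,l+1]}=\big(\det A_{l-1}\det B_{l+1}\det S_l^2\det T_l^2\big)^K\det\big(I+Y^\top Y\otimes I+I\otimes XX^\top\big).$$
Now $XX^\top=S_l^{-1}A_lS_l^{-1}-I$ and $Y^\top Y=T_l^{-1}B_lT_l^{-1}-I$. By Hadamard's inequality, $\det G_{[l,l+1]}$ is at most $(\det A_{l-1}\det B_{l+1})^K$ times the product over $i,j$ in the lemma.

Conditioning on more blocks decreases a Schur complement, so
$$\det G\le\prod_{l=1}^{L-1}\det G_{[l,l+1]}\Big/\prod_{l=2}^{L-1}\det(B_l\otimes A_{l-1}).$$
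The determinants of the $A$'s and $B$'s cancel, except for $(\det A_0\det B_L)^K=(\det\Sigma)^K$. ∎

### A.2. Comparison with a Linear Network

In A.2 and A.3, $W_l$ denotes the weights of $\theta^*$. Define
$$\bar h^0=0,\qquad b^l=W_l\bar h^{l-1},\qquad \bar h^l=m_l(b^l),\qquad \beta_l=\chi^{L-l}.$$
In (2), take the following diagonal matrices, evaluated at the entries of $b^l$:
$$D_l=\operatorname{diag}(a_l),\qquad S_l^2=\operatorname{diag}((1-\lambda_l)v_l),\qquad T_l^2=\beta_{l+1}\operatorname{diag}((1-\lambda_l')w_l).$$
Let $R$ be diagonal with entry $\rho_i\rho'_j$ at weight $(l,i,j)$, where
$$\rho_i=\beta_{l+1}w_l(b_i^l),\qquad \rho_j'=(m_{l-1}^2+v_{l-1})(b_j^{l-1}).$$
We set $\rho=1$ when $l=L$, and $\rho'=1$ when $l=1$.

**Lemma 2.** *For some $c>0$, w.h.p. $F-G$ is the sum of a symmetric matrix of rank $O(K)$ and one of squared Frobenius norm at most $K^{2-c}$. Also $\|\operatorname{diag}F-R\|_F^2\le K^{2-c}$.*

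*Proof.* Write $O_*(\varepsilon)$ for a variable whose $L^p$ norm is $O(\varepsilon)$ for every finite $p$.

A *linear pass* is a draw from (2). A *non-linear pass* draws a fresh input and $\delta^L\sim N(0,I)$, and sets
$$u^l=h^l-\bar h^l,\qquad \delta^l=\phi'(z^l)\odot W_{l+1}^\top\delta^{l+1}.$$
Put $\zeta^l=W_lu^{l-1}$. In either type of pass, $u_i^l$ is a fixed function of $(b_i^l,\zeta_i^l,\xi_i^l)$, and
$$\delta_i^l=\psi_i\,(W_{l+1}^\top\delta^{l+1})_i+T_i\eta_i^l$$
with $\psi_i,T_i$ bounded functions of $(b_i^l,\zeta_i^l)$. In a non-linear pass $T_i=0$.

Let $E_0$ make $b,\zeta,\xi$ independent centred Gaussians of variances $\omega_l,s_l^2,1$. Both types satisfy
$$\begin{gathered}E_0[u\mid b]=0,\quad E_0[u^2\mid b]=v_l,\quad E_0[u\zeta\mid b]=s_l^2a_l,\\ E_0[\psi\mid b]=a_l,\quad E_0[\beta_{l+1}\psi^2+T^2\mid b]=\beta_{l+1}w_l.\end{gathered}\tag{4}$$
Take two passes of any types, independent given the weights, and mark the second with a tilde. Under $E_0$ they share $b$. Put
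$$X_l=u^l\cdot\tilde u^l/\sqrt K,\qquad Y_l=\delta^l\cdot\tilde\delta^l/\sqrt K .$$

**Forward overlaps.** Let $H_l=[\bar h^l,u^l,\tilde u^l]$. If $\omega_{l+1}=0$ then $\bar h^l=0$, and we omit that column. Given earlier layers, the rows of $W_lH_{l-1}$ are independent Gaussians with covariance $Q_l=H_{l-1}^\top H_{l-1}/K$.

Let $\Psi$ be measurable with polynomial growth. Its Gaussian expectation is smooth in the covariance near a non-singular matrix, and grows polynomially elsewhere. Moment bounds for independent sums and (4) therefore give, by joint induction on $l$,
$$\begin{gathered}Q_l=\operatorname{diag}(\omega_l,s_l^2,s_l^2)+O_*(K^{-1/2}),\\ \frac1K\sum_i\Psi(b_i^l,\zeta_i^l,\tilde\zeta_i^l,\xi_i^l,\tilde\xi_i^l)=E_0\Psi+O_*(K^{-1/2}).\end{gathered}\tag{5}$$
In particular $X_l=O_*(1)$.

Expand the conditional mean of $u_i\tilde u_i$ to first order in $Q_l$. The remainder is $O_*(1/K)$. The derivative of the log density is a quadratic polynomial in $(b,\zeta,\tilde\zeta)$. Every monomial except $\zeta\tilde\zeta$ omits one pass, so it contributes zero by (4). The coefficient of $\zeta\tilde\zeta$ is $X_{l-1}/(s_l^4\sqrt K)$. Hence, up to $O_*(K^{-1/2})$, $X_l$ has conditional mean $(Ea_l^2)X_{l-1}$ and conditional variance $Ev_l^2$. It follows that $E[X_lX_k]$ is the same for all types, up to $O(K^{-1/2})$.

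**Backward overlaps.** Let $\mathcal F$ be generated by all forward variables, including $W_LH_{L-1}$. We may work on the $\mathcal F$-measurable event that every $Q_l\succeq cI$. Its complement has probability smaller than any power of $K$, and all quantities that we average are $O_*(K^C)$.

We use Gaussian conditioning as in Bolthausen (2014). Given $\mathcal F$, each $W_{l+1}$ is known on the columns of $H_l$ and is a fresh Gaussian matrix on their orthogonal complement. With independent copies $W'_{l+1}$ we can write
$$W_{l+1}^\top\delta^{l+1}=\gamma+H_le,$$
$$\gamma=W_{l+1}'^\top\delta^{l+1},\qquad e=(H_l^\top H_l)^{-1}\big[(W_{l+1}H_l)^\top\delta^{l+1}-H_l^\top\gamma\big].$$
We prove by downward induction that

- $|\delta^l|^2/K=\beta_l+O_*(K^{-1/2})$ and $Y_l=O_*(1)$;
- $y\cdot\delta^l=O_*(\sqrt K)$ whenever $y$ is $\mathcal F$-measurable and $|y|=O_*(\sqrt K)$.

These hold at $l=L$. If they hold at $l+1$, then $e=O_*(K^{-1/2})$. Put $\hat\delta_i=\psi_i\gamma_i+T_i\eta_i^l$, so that
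$$\delta_i^l=\hat\delta_i+\psi_i(H_le)_i=\hat\delta_i+O_*(K^{-1/2}).$$
Condition on $\mathcal F$ and the higher backward layers. The pairs of values of $\hat\delta_i$ in the two passes are then independent over $i$, centred and Gaussian. The first variance is $\psi_i^2|\delta^{l+1}|^2/K+T_i^2$, the second is analogous, and the covariance is $\psi_i\tilde\psi_iY_{l+1}/\sqrt K$. With (4) and (5), this proves the claims about $|\delta^l|$ and $y\cdot\delta^l$.

The columns of $\operatorname{diag}(\psi)H_l$ are $\mathcal F$-measurable. The corrections $\psi\odot H_le$ therefore change $\delta^l\cdot\tilde\delta^l$ by only $O_*(1)$. So $Y_l=O_*(1)$, and up to $O_*(K^{-1/2})$ it has conditional mean $(Ea_l^2)Y_{l+1}$ and conditional variance $\beta_{l+1}^2Ew_l^2$. Thus $E[Y_lY_k\mid\mathcal F]$ is a constant independent of the types, plus $O_*(K^{-1/2})$.

**The full matrix.** Let $\bar F$ be the second moment of $(\delta^l\otimes u^{l-1})_l$ in a non-linear pass, given the weights. Each of $E\langle\bar F,\bar F\rangle$, $E\langle\bar F,G\rangle$ and $E\langle G,G\rangle$ equals $K^2E(\sum_lX_{l-1}Y_l)^2$ for a suitable pair of types. Therefore
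$$E\|\bar F-G\|_F^2=O(K^{3/2}).$$
One input contributes a matrix of rank at most $K$ and norm $O_*(K)$. Replacing the input distribution by the sample thus adds mean squared Frobenius error $O(K^3/n)$. Finally, replacing $u^l$ by $h^l$ gives $F$. This leaves the quadratic form unchanged on the subspace $\{U_l\bar h^{l-1}=0\text{ for all }l\}$, so it is a change of rank at most $2LK$.

**The diagonal.** Write $\langle\cdot,\cdot\rangle_K$ for the dot product divided by $K$, and square vectors entrywise. In one layer, the expected squared distance between the population diagonal and $R$ is
$$K^2E\big[\langle\delta^2,\tilde\delta^2\rangle_K\langle h^2,\tilde h^2\rangle_K-2\langle\delta^2,\rho\rangle_K\langle h^2,\rho'\rangle_K+\langle\rho,\rho\rangle_K\langle\rho',\rho'\rangle_K\big].$$
By the description of $\delta^l$ above, each backward factor is $E\rho^2+O_*(K^{-1/2})$. Each forward factor is $O_*(1)$ with mean $E\rho'^2+O(K^{-1/2})$. The total is $O(K^{3/2})$, and sampling adds $O(K^2/n)$. Markov's inequality completes the proof. ∎

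### A.3. Proof of Theorem 2

**Decoupling.** Resample the action of each $W_l$ on $\bar h^{l-1}$, keeping $D_l,S_l,T_l$ fixed. Each block of $G$ is a Kronecker product whose factors change by rank $O(1)$, so Lemma 2 still holds. The new weights are Gaussian and independent of all the offsets. The vectors $b^l$ are independent standard Gaussian vectors multiplied by scalars tending to $\sqrt{\omega_l}$.

We use asymptotic freeness in the following form (Voiculescu, 1991; Collins & Śniady, 2006). Take independent matrices with i.i.d. $N(0,1/K)$ entries, and an independent bounded family with convergent joint moments. Then the normalized trace of any word in these matrices and their transposes converges in probability.

By rotation invariance of $W_1$, we may take $\Sigma$ diagonal when studying the spectrum of $G$. Each $K^{-2}\operatorname{tr}G^k$ is a finite sum of products of two normalized traces of words. Also $\|G\|\le C$ w.h.p. Hence $G$ has a deterministic limiting spectral distribution. So does $R$, by the law of large numbers.

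**Small eigenvalues.** The quantity $(1-\lambda_l)v_l$ is the squared distance from $\phi$ to the affine functions in $L^2(N(b,s_l^2))$. Likewise $(1-\lambda'_l)w_l$ is the squared distance from $\phi'$ to the constants. Restricting to a bounded interval on which $\phi$ is not affine gives
$$(1-\lambda_l)v_l\ge ce^{-Cb^2},\qquad(1-\lambda_l')w_l\ge ce^{-Cb^2}.\tag{6}$$
The constants are uniform when $s_l$ is bounded below.

For small $c$, the averages $K^{-1}\sum_ie^{c(b_i^l)^2}$ are bounded w.h.p. By Lemma 1 and (6), both $G$ and $R$ then have at most $CK^2u^c$ eigenvalues outside $[u,1/u]$, for all $u\in(0,1)$. The logarithm is therefore uniformly integrable. We obtain $K^{-2}\log\det G\to\Delta$ for some finite $\Delta$, and
$$K^{-2}\log\det R\to\Delta_0=\sum_{l<L}E\log\big[\beta_{l+1}w_l(m_l^2+v_l)\big].\tag{7}$$

By Lemma 2, interlacing and the Hoffman–Wielandt inequality, $F$ and $\operatorname{diag}F$ have the same limiting spectra as $G$ and $R$. They also have at most $CK^2(u^c+K^{-c}u^{-2})$ eigenvalues outside $[u,1/u]$. This gives uniform integrability down to $u=K^{-c/4}$. Only $O(K^{2-c'})$ eigenvalues remain. Each contributes $O(\log K)$ after adding $t$, because $\|F\|\le K^C$ w.h.p. Both limits in the theorem follow.

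**The bounds.** The first part of Lemma 1 gives
$$\Delta\ge-2\kappa_{\rm in}+\sum_{l<L}E\log\big[\beta_{l+1}w_lv_l(1-\lambda_l)(1-\lambda_l')\big].$$
With (7), this is the upper bound in (3).

After decoupling, $W_l$ is independent of $A_{l-1}$, and $W_{l+1}$ is independent of $B_{l+1}$. Concentration of Gaussian quadratic forms and induction give
$$(W_lA_{l-1}W_l^\top)_{jj}\to s_l^2,\qquad (W_{l+1}^\top B_{l+1}W_{l+1})_{ii}\to\beta_{l+1},$$
uniformly in $i$ and $j$. The bracket in Lemma 1 is therefore, uniformly,
$$(1+o(1))\,\beta_{l+1}w_l(b_i^l)\,v_l(b_j^l)\,\big[1-\lambda_l(b_j^l)\lambda_l'(b_i^l)\big].$$
Take logarithms and average, using (6) for integrability. This gives the lower bound in (3). ∎

### A.4. Proof of Corollary 1

*Part 1.* If $E\phi=0$, then $\omega_l=0$ and $m_l(0)=0$ in every layer. Also $\lambda_l=(E\phi')^2$ and $\lambda_l'=(E\phi')^2/\chi$. The claims follow from (3).

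If $\mu=E\phi\ne0$, then $Em_l=\mu$ and $Em_l^2\le1$. So $|m_l|\ge|\mu|/2$ with probability at least $\mu^2/4$. Since $v_l\le Cs_l^2$,
$$E\log(1+m_l^2/v_l)\ge c\log(1+c/s_l^2).\tag{8}$$
This is bounded below by a positive constant.

*Part 2.* Let $\phi_k$ be the orthonormal Hermite coefficients of $\phi$. Then $\omega_{l+1}=\sum_k\phi_k^2\omega_l^k$. This iterates a probability generating function of mean $\chi$ which is not the identity. So $\omega_l$ increases to a limit, and the limit is below one exactly when $\chi>1$.

If $\chi>1$, the bounds (6) are uniform in $l$, and every summand in (3) is bounded. If $\chi\le1$, then $s_l\to0$. This forces $\mu\neq0$, and (8) diverges.

*Part 3.* By homogeneity of $\phi-c_0$, the functions $\lambda_l$, $\lambda_l'$, $w_l$ and $v_l/s_l^2$ depend only on $y=b/s_l$. Applying (6) with unit variance bounds each summand in (3) by $C/s_l^2$.

On a half-line where the slope is non-zero, $1-\lambda_l$ and $1-\lambda_l'$ are at most $Ce^{-y^2/2}$. Restrict the expectation to $b,b'$ in that half-line, and use $1-\lambda\lambda'\le(1-\lambda)+(1-\lambda')$. The summand on the left of (3) is then at least $c/s_l^2-C$.

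With $\cos\vartheta=1-s_l^2$, a bivariate Gaussian integral gives
$$s_{l+1}^2=\chi s_l^2-\tfrac{2c_2^2}{\pi}(\sin\vartheta-\vartheta\cos\vartheta)=\chi s_l^2-\Theta(s_l^3).$$
Thus $s_l^2=\Theta(l^{-2})$ if $\chi=1$, and $s_l^2=\Theta(\chi^l)$ if $\chi<1$. Sum over $l$. ∎

### A.5. The Posterior Near the Teacher

From now on $\phi$ is kinked. Standard Gaussian estimates give, w.h.p.,
$$\|W_l^*\|\le3,\quad\|(W_l^*)^{-1}\|\le K^2,\quad|\det W_l^*|^{2/K}\ge\tfrac13,\quad\max_a|x_a|\le2\sqrt K .$$
Given an input and the earlier layers, the entries of $z^l$ are independent $N(0,|h^{l-1}|^2/K)$. By (5), this variance is at least $1/2$ except with probability smaller than any power of $K$. Hence, for distinct units and $u\ge K^{-O(1)}$,
$$\Pr(|z|\le u)\le Cu,\qquad\Pr(|z|\le u,\ |z'|\le u)\le Cu^2.\tag{9}$$

**Linearization.** Put $d=\theta-\theta^*$. On $\mathcal B$, every preactivation at a training input moves by at most $K^2r$. By (9), w.h.p. at most $K^4nr$ inputs have a hidden preactivation that close to zero. At these inputs the linearization error is at most $K^Cr$. At all others the activation pattern is constant on $\mathcal B$, and the error is at most $K^Cr^2$. Stacking the outputs on the $n$ inputs,
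$$f_\theta-f_{\theta^*}=Jd+\operatorname{err}(d),\qquad|\operatorname{err}(d)|^2\le K^Cnr^3,\qquad|Jd|^2\le K^Cnr^2.\tag{10}$$
Since $nr^{5/2}=n^{-1/8}$, for large $C_0$ we have, uniformly on $\mathcal B$,
$$p(\theta)e^{-\mathcal E(\theta)}=p(\theta^*)\exp\big(-\tfrac n2d^\top Fd+o(1)\big).$$

**The two free energies.** Let $H_\pm=nF+K^{\pm1}r^{-2}I$. Theorem 2 applies to both $H_\pm/n$. On $\mathcal B$,
$$d^\top H_-d-LK\le nd^\top Fd\le d^\top H_+d .$$
The centred Gaussians with precisions $H_+$ and $\operatorname{diag}H_+$ have coordinate variances at most $r^2/K$. Each leaves the box with probability at most $2Pe^{-K/2}$. Conditioning the second on the box keeps it factorized and centred, reduces its variances, and changes its entropy by $o(1)$.

Write $\mathcal V(q)=E_q\mathcal E+\mathrm{KL}(q\|p)$, so that $\mathrm{KL}(q\|p(\cdot\mid D))=\mathcal V(q)+\log Z$. We have $\log p(\theta^*)=\frac P2\log\frac K{2\pi}-\frac P2+o(P)$. Gaussian integration and (1), applied on both sides of the sandwich, give
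$$\log\int_{\mathcal B}pe^{-\mathcal E}=\log\bar Z+o(P),\qquad\log\bar Z:=-\tfrac P2\log\tfrac nK-\tfrac P2-\tfrac{K^2}2\Delta,\tag{11}$$
$$\inf_{q\text{ product on }\mathcal B}\mathcal V(q)=-\log\bar Z+P\kappa_L+o(P).\tag{12}$$

### A.6. The Other Modes

**Lemma 3.** $\log Z=\log\bar Z+o(P)$.

With (12), this proves $\Gamma\le\Gamma_{\rm loc}=\kappa_L+o(1)$.

*Proof.* The lower bound is (11). We prove the upper bound in four steps.

**Generalization.** A family of sets with $k$ real parameters, whose membership test takes $m$ arithmetic operations and comparisons, has VC dimension $O(km)$ (Goldberg & Jerrum, 1995). So the families
$$\{x:|f_\theta(x)-f_{\theta'}(x)|^2>u\},\qquad\Big\{x:\sum_j\sigma_j^2h_j^l(x)^2\le u\Big\}$$
have VC dimension $O(K^4)$. By the VC inequality, w.h.p. their empirical and true probabilities differ by at most $K^3/\sqrt n$, uniformly in all parameters. Fix training inputs with this property and put $\tau=n^{-0.49}$. For all $\theta,\theta'$,
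$$\sum_a|f_\theta(x_a)-f_{\theta'}(x_a)|^2\le K^3\ \Longrightarrow\ \Pr_x\big(|f_\theta(x)-f_{\theta'}(x)|>\tau\big)\le n^{-0.01}.\tag{13}$$

**A random path.** Draw fresh inputs $x^{(0)},\dots,x^{(K)}$. Join consecutive ones by the arcs $x^{(j-1)}\cos\vartheta+x^{(j)}\sin\vartheta$, $0\le\vartheta\le\pi/2$, and divide each arc into $K^5$ equal steps. Every grid point has law $N(0,\Sigma)$. The *queries* are the grid points and their shifts by $K^{-9}$ along each coordinate axis. There are $O(K^7)$ queries, and each has a law within $O(K^{-9})$ of $N(0,\Sigma)$ in total variation.

Call $\theta$ *regular* for the path if:

1. $\|W_l\|\le3$ and $\|W_l^{-1}\|\le K^2$ for all $l$, and $|x^{(j)}|\le2\sqrt K$ for all $j$;
2. every hidden preactivation at every grid point has size at least $K^{-8}$;
3. at most one unit changes sign between consecutive grid points;
4. all but $K^{1-c}$ hidden units change sign somewhere on the grid.

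The teacher is regular w.h.p. Condition 2 fails with probability $O(K^6\cdot K\cdot K^{-8})$, by (9). A step moves each preactivation by $O(K^{-9/2})$, so condition 3 fails with probability $O(K^6\cdot K^2\cdot K^{-9})$.

For condition 4, let $\Phi$ be the normal distribution function. Apply (5) to the product, over two passes, of $1\{b+\zeta>0\}-\Phi(b/s_l)$. This gives
$$E\,\frac1K\sum_i\Big(\Pr_x(z_i^l>0)-\Phi(b_i^l/s_l)\Big)^2=O(K^{-1/2}).$$
The offsets have Gaussian tails. So w.h.p. all but $K^{1-c}$ units take each sign with probability at least $K^{-1/8}$. W.h.p. all these units take both signs among the $x^{(j)}$.

**Recovery from a short label.** Suppose a unit in layer $l$, with incoming weight row $w^\top$, changes sign in some step. The input Jacobian of $f_\theta$ then changes by $\nu w^\top M$. Here $M=\partial h^{l-1}/\partial x$, and $\nu$ is $\pm2c_2$ times the derivative of the output in that unit's activation. For regular $\theta$, the numbers $|\nu|^{\pm1}$ and $\|M^{\pm1}\|$ are at most $K^C$, because both slopes of $\phi$ are non-zero.

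Give each regular $\theta$ a label as follows. For a unit that changes sign, record one such step, the position of the largest entry of $\nu$ in absolute value, and that entry to precision $1/n$. For any other hidden unit, record its whole row to precision $1/n$. There are $\exp(O(K^{2-c}\log n))=e^{o(P)}$ labels.

Suppose two regular networks share a label and differ by at most $2\tau$ on every query. By condition 2, finite differences give their Jacobians at the grid points exactly. These Jacobians therefore agree within $K^C\tau$.

Assume inductively that the layers below $l$ agree within $K^C\tau$. For large $C_0$, condition 2 makes their activation patterns in these layers identical at every grid point. Their matrices $M$ then agree within $K^C\tau$. Take the recorded row of the jump, divide by the recorded entry, and multiply by $M^{-1}$. This shows that the rows $w$ agree within $K^C\tau$. The remaining rows agree by the label. The last layer is recovered from the Jacobian at any grid point. For large $C_0$, the two networks are within $r$ in every weight.

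**Integration.** Define the symmetric kernel
$$k(\theta,\theta')=\exp\Big(-\tfrac12\sum_a|f_\theta(x_a)-f_{\theta'}(x_a)|^2\Big).$$
Let $\mathcal S$ be the set of teachers that satisfy (10), are regular for at least three quarters of paths, and obey
$$p(\theta)(2\pi)^{P/2}(\det H_-)^{-1/2}\le\bar Ze^{\varepsilon_KP}.$$
If $\varepsilon_K\to0$ slowly enough, then $\theta^*\in\mathcal S$ w.h.p. We claim that for every $\theta'$,
$$\int_{\mathcal S}k(\theta,\theta')\,p(d\theta)\le\bar Ze^{o(P)},\tag{14}$$
with an error term that does not depend on $\theta'$.

Points with $k<e^{-K^3/2}$ contribute at most $\bar Z$. By (13), any other $\theta\in\mathcal S$ is, for at least half of the paths, both regular and within $\tau$ of $f_{\theta'}$ on all queries. By Fubini's theorem, it suffices to fix a path and integrate over such $\theta$.

These points fall into $e^{o(P)}$ label classes. Each class lies in the box of radius $r$ around any member $\theta_0$. Let $y$ be the stacked difference $f_{\theta'}-f_{\theta_0}$, so $|y|^2\le K^3$. By (10) at $\theta_0$, the class contributes at most
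$$e^{o(P)}p(\theta_0)\int\exp\Big(-\tfrac12|Jd-y|^2-\frac{|d|^2}{2Kr^2}\Big)\,dd .$$
This Gaussian integral is largest at $y=0$, so the contribution is at most $\bar Ze^{o(P)}$. This proves (14).

Integrating (14) over $\theta'\sim p$ gives $E_{\theta^*}[1_{\mathcal S}Z]\le\bar Ze^{o(P)}$. Markov's inequality finishes the proof. ∎

### A.7. A Bound for Every Factorized Distribution

Here $c$ and $C$ do not depend on $L$.

**Lemma 4.** *W.h.p., every product distribution $q$ satisfies $\mathcal V(q)\ge\frac P2\log\frac nK-CLP$.*

*Proof.* We may assume $\mathcal V(q)\le\frac P2\log n$. Then every weight has a finite second moment and a finite differential entropy, which we write $\operatorname{Ent}$. Put $d_l=|\det W_l|^{2/K}$.

**Fitting the data forces a large determinant.** With $q$-probability at least $1/2$, we have $2\mathcal E(\theta)\le K^3$. Fix such a $\theta$, and put $u=n^{-1/8}$.

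On any line, a network has at most $(K+1)^L$ affine pieces. Each input coordinate has bounded conditional density given the others. So for a fresh $x$, with probability $1-o(1)$, both $f_\theta$ and $f_{\theta^*}$ are affine on all $K$ coordinate segments of length $u$ starting at $x$. By (13), with probability $1-o(1)$ they also differ by at most $\tau$ at all the endpoints.

At such an $x$, their Jacobians differ by at most $2\sqrt K\tau/u$. For large $C_0$, this is less than half the smallest singular value of the teacher's Jacobian. The determinant for $\theta$ is then at least $2^{-K}$ times the teacher's in absolute value. The slopes of $\phi$ are bounded above and away from zero in absolute value, so $\prod_ld_l\ge c^L$. Independence of the layers gives
$$\prod_lE_qd_l\ge c^L.\tag{15}$$

**Entropy in one layer forces error.** Fix $l$, and condition on the other layers. Suppose they are invertible. Define
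$$\sigma_{ij}^2=\frac{e^{2\operatorname{Ent}((W_l)_{ij})}}{2\pi e},\qquad\sigma_j^2=\prod_i\sigma_{ij}^{2/K},\qquad\bar\sigma_l^2=\prod_j\sigma_j^{2/K}.$$
Fix an input and write $h=h^{l-1}$. The coordinates of $z^l=W_lh$ are independent. The entropy power inequality states that $e^{2\operatorname{Ent}}$ is superadditive over independent real summands. Hence
$$e^{2\operatorname{Ent}(z_i^l)}\ge2\pi e\sum_j\sigma_{ij}^2h_j^2 .$$

Applying $\phi$ to a vector lowers its entropy by at most $CK$, as one sees by conditioning on the $K$ signs. Applying $W_k$ adds $\log|\det W_k|$. Gaussians maximize entropy for a given second moment. Together these facts give, for any $y$,
$$E_{W_l}|f_\theta(x)-y|^2\ \ge\ c^LK\prod_{k>l}d_k\,\prod_i\Big(\sum_j\sigma_{ij}^2h_j^2\Big)^{1/K}\ \ge\ c^LK\prod_{k>l}d_k\,\sum_j\sigma_j^2h_j^2 .\tag{16}$$
The last step is superadditivity of the geometric mean.

The map $x\mapsto h$ is at most $2^{LK}$-to-one. For a fresh input, $h$ therefore has density at most $C^{LK}\prod_{k<l}d_k^{-K/2}$. The ellipsoid $\{\sum_j\sigma_j^2h_j^2\le\varrho\}$ has volume at most $(2\pi e\varrho/K\bar\sigma_l^2)^{K/2}$. For small enough $c$, the event
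$$\sum_j\sigma_j^2h_j^2>c^LK\bar\sigma_l^2\prod_{k<l}d_k$$
thus has probability at least $3/4$. By the uniform VC bound in A.6, it holds for at least half of the training inputs.

Summing (16) over these inputs gives
$$E_{W_l}\mathcal E\ge c^LnK^2\bar\sigma_l^2\prod_{k\ne l}d_k .$$
This is trivially true if another layer is singular. Put $U_l=E_q\|W_l\|_F^2/K$, which is at least $E_qd_l$ by the arithmetic–geometric mean inequality. Averaging over the other layers and using (15),
$$\bar\sigma_l^2\le C^L\,U_l\,\frac{E_q\mathcal E}{nK^2}.$$

**Conclusion.** The divergence from the prior is exactly
$$\mathrm{KL}(q\|p)=\frac{K^2}2\sum_l\big[U_l-1-\log(K\bar\sigma_l^2)\big].$$
Since $U-1-\log U\ge0$,
$$\mathcal V(q)\ge\frac P2\log\frac nK-CLP+E_q\mathcal E-\frac P2\log\frac{E_q\mathcal E}{K^2}.$$
The last two terms sum to at least $-\frac P2\log L$. ∎

Jensen's inequality in (7) gives $\Delta_0\le\sum_{l<L}\log\beta_l\le CL^2$. Lemma 4 and (11) now yield, w.h.p.,
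$$\Gamma\ge-\frac{\Delta}{2L}-CL=\kappa_L-\frac{\Delta_0}{2L}-CL\ge\kappa_L-C'L .$$
This completes the proofs of Theorems 3 and 1. ∎
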